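# Hessian Eigenmaps off the Flat Case: how the sampling density can dictate the embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian Eigenmaps embeds a $d$-dimensional manifold $M$ by the lowest eigenfunctions of the form $\mathcal H(f)=\int_M\|H_f\|_F^2\,dm$. When $M$ has isometric coordinates, the method recovers them from any connected open region and under any positive density. We ask how much of this independence from the sampling survives on other manifolds.

For $d\ge2$, only the exact nullspace survives. By deleting a set of arbitrarily small volume, one can prescribe, to any accuracy, any finite number of the remaining eigenfunctions, their differentials, and the ratios of their eigenvalues. On a surface that is curved somewhere, the method can thus be made to return any normalized map to the plane, with an arbitrarily large spectral gap ratio.

We also find how uneven the sampling must be. For a nondegenerate perturbation of size $\kappa$ of a flat manifold, the critical ratio of largest to smallest density has order $\kappa^{-2}$. Below this order the true coordinates are recovered, and at this order every output is possible.

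**Keywords:** Manifold Learning; Hessian Eigenmaps; Sampling Density; Holonomy; Prescribed Eigenfunctions; Network Synthesis.

## 1 Introduction

Donoho and Grimes [1] proposed to parametrize a data manifold by the functions of least mean squared Hessian. One of their motives was that data often cover only an irregular part of the parameter space, which defeats Isomap [2]. Their theorem meets this difficulty completely: on a manifold with isometric coordinates, neither the shape of the sampled region nor the density has any effect on the answer.

A data manifold is rarely exactly flat, however. If it is slightly curved, the coordinates leave the nullspace, and one uses the eigenfunctions with the smallest positive eigenvalues. One might hope that these are still nearly independent of the sampling, at least when a large spectral gap follows them.

In this paper we show that the sampling can determine them entirely, and we find the order of unevenness at which this begins.

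The idea is mechanical. Regard $\mathcal H$ as the bending energy of an elastic body. We cut the body into many small, nearly rigid blocks, which hold almost all of the mass, and leave a network of thin rods between them. The rods form levers that impose linear relations on the motions of the blocks. We show that they can impose any relations satisfied by the nullspace. Where there is curvature, rods that run around it exclude the approximate coordinates as well.

## 2 Notation and Motivation

Let $M$ be a connected, relatively compact open subset of a smooth Riemannian manifold of dimension $d\ge2$, with Lipschitz or empty boundary. Let $dm$ be volume, normalized to have mass one.

For a submanifold of $\mathbb R^n$, the metric in tangent coordinates is $\delta_{ij}+O(|x|^2)$. The tangent Hessian of [1] is therefore the covariant Hessian $\nabla^2f$, and we work intrinsically.

A *region* is a connected open subset of $M$ that is a finite union of Lipschitz domains. We describe the sampling by a *weight* $\rho$ of one of two kinds:

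- *Uniform sampling from a region:* $\rho=1_\Omega$.
- *Sampling from all of $M$:* $\rho$ lies between two positive constants. Its *contrast* is $\Lambda=\sup\rho/\inf\rho$.

On the Sobolev space $H^2(\Omega)$, respectively $H^2(M)$, put

$$\mathcal H_\rho(f)=\int|\nabla^2f|^2\rho\,dm,\qquad \|f\|_\rho^2=\int |f|^2\rho\,dm .$$

By Rellich's theorem, $\mathcal H_\rho$ has discrete eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$, with orthonormal eigenfunctions $u_0=\text{const},u_1,\dots$. Rescaling $\rho$ changes neither eigenvalues nor eigenspaces.

The *Hessian eigenmap* is $u=(u_1,\dots,u_d)$. It is centered and has orthonormal components. Accordingly, call $\Phi:M\to\mathbb R^d$ *standardized* if it has mean zero and identity covariance under $dm$.

**Sampling Dependence Problem:** *For a fixed manifold $M$, which standardized maps can be approximated by Hessian eigenmaps, using weights close to $1$ in $L^1$?*

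## 3 Hessian Eigenmaps and Prescribed Spectra

Theorem 1 of [1] says that if $M$ is the locally isometric image of a connected open set $\Theta\subset\mathbb R^d$ under an embedding, then the nullspace consists of the affine functions on $\Theta$. This leaves two questions.

(Q1) What else about $\mathcal H_\rho$ is independent of $\rho$?

(Q2) If $M$ is nearly flat, how uneven may $\rho$ be before the coordinates are lost?

The known failures of the method are of other kinds. They concern the normalization of the output [4], the nullspace of the discrete matrix [5], or a target dimension that is too large [6]. The eigenvalue problem for $\mathcal H$ on Riemannian domains appears in [7]. We have not found (Q1) or (Q2) in the literature.

The closest results come from spectral geometry and mechanics. Colin de Verdière [8] prescribed finitely many Laplace eigenvalues by modelling a metric or domain on a graph. Enciso and Peralta-Salas [9] prescribed nodal sets by choosing the metric. Camar-Eddine and Seppecher [10] showed that three-dimensional elastic energies with variable moduli approximate every nonnegative lower semicontinuous quadratic form that vanishes on rigid motions. Guevara Vasquez, Milton and Onofrei [11] proved the analogue for finite spring networks, including planar ones.

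We take from [10] the plan of passing through finite networks. From [10, 11, 12] we take three devices: building a form out of rank-one pieces, turning planar crossings into nodes, and removing floppy modes with weak springs. Our treatment of thin tubes follows the usual one for the Laplacian [13].

The new features are that the metric is fixed and arbitrary, that only a small set is removed, and that the eigenfunctions are prescribed together with their differentials. The role of holonomy and the sharp answer to (Q2) also appear to be new.

## 4 The $\mathcal H$-Functional Above Its Nullspace

Let $\mathcal N$ be the space of functions on $M$ with $\nabla^2f=0$, and write $\dim\mathcal N=r+1$. Such functions have parallel gradients, so $0\le r\le d$.

We have $r=d$ exactly when $M$ admits a local isometry into $\mathbb R^d$. We have $r=0$ if $M$ is closed, or if its Ricci tensor is nondegenerate at some point. In particular, $r=0$ for a surface whose Gaussian curvature is not identically zero.

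Every $\mathcal H_\rho$ vanishes on $\mathcal N$. The answer to (Q1) is that nothing more can be said.

**Theorem 1** *Let $\phi_1,\dots,\phi_k$ be orthonormal in $L^2(M,dm)$ and orthogonal to $\mathcal N$. Let $\omega_1,\dots,\omega_k$ be any square-integrable 1-forms. Let $0<\nu_1<\dots<\nu_k$ and $\epsilon>0$.*

*There are a region $\Omega$ with $m(\Omega)>1-\epsilon$ and a number $\tau>0$ with the following properties. For $\rho=1_\Omega$, the nullspace of $\mathcal H_\rho$ is $\mathcal N$. With a suitable choice of signs,*

$$\|u_{r+j}-\phi_j\|_\rho+\|du_{r+j}-\omega_j\|_\rho<\epsilon,\qquad |\lambda_{r+j}/\tau-\nu_j|<\epsilon\qquad(1\le j\le k),$$

*and $\lambda_{r+k+1}/\tau>1/\epsilon$. The same conclusions hold for the positive weight $\rho=1_\Omega+\eta$, for some $0<\eta<\epsilon$.*

The proof occupies Appendix A. For $\phi_j\in H^1$, the choice $\omega_j=d\phi_j$ gives approximation in $H^1$. But $\omega_j$ need not be related to $\phi_j$, and it need not be closed.

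**Corollary 2** *If $r=d$, the Hessian eigenmap is the same for all weights, up to an affine map. If $r<d$, this fails even among regions of volume arbitrarily close to one. If $r=0$, then for every standardized $\Phi$ and every $\epsilon>0$ there is a region with*

$$m(\Omega)>1-\epsilon,\qquad \|u-\Phi\|_{1_\Omega}<\epsilon,\qquad \lambda_d<\epsilon\,\lambda_{d+1}.$$

*Proof.* On a connected open set the nullspace has dimension at most $d+1$, so it equals $\mathcal N$ when $r=d$. The other statements follow from Theorem 1 with $k=d-r$. □

Thus the existence of locally isometric coordinates on all of $M$ is necessary, as well as sufficient, for the invariance found in [1]. Vanishing curvature is not enough. A flat cylinder has $r=1$, and its second Hessian coordinate is arbitrary.

## 5 The Critical Contrast

Let $\Theta\subset\mathbb R^d$ be a bounded Lipschitz domain with coordinates $\theta_1,\dots,\theta_d$. Let $g_\kappa$ be a smooth family of metrics near $\overline\Theta$, with $g_0$ Euclidean, and take $M=(\Theta,g_\kappa)$. The curvature tensor has an expansion

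$$\mathrm{Rm}_\kappa=\kappa\,\mathrm{Rm}'+O(\kappa^2).$$

Call the family *nondegenerate* if $v\mapsto\mathrm{Rm}'(\cdot,\cdot)v$ is injective at some point of $\Theta$. For $d=2$, this says that the Gaussian curvature changes to first order somewhere.

**Theorem 3** *In both parts, $\rho$ denotes a positive weight with $\int\rho\,dm=1$.*

*(a) There is a constant $C$ such that, for all small $\kappa$ and every $\rho$ of contrast $\Lambda$, each $\theta_j$ lies within $C|\kappa|\sqrt\Lambda$ of $\mathrm{span}(u_0,\dots,u_d)$ in the norm $\|\cdot\|_\rho$.*

*(b) Suppose the family is nondegenerate. Let $\Phi$ be standardized for $g_0$, and let $\epsilon>0$. There is a constant $\Lambda_0$ such that, for every sufficiently small $\kappa\ne0$, some $\rho$ and some orthogonal matrix $O$ satisfy*

$$\Lambda\le\Lambda_0\kappa^{-2},\qquad \int|\rho-1|\,dm<\epsilon,\qquad \|Ou-\Phi\|_\rho<\epsilon,\qquad \lambda_d<\epsilon\,\lambda_{d+1}.$$

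Part (a) is a routine perturbation bound, and it gives recovery when $\Lambda=o(\kappa^{-2})$. Part (b) shows that this condition cannot be weakened to $\Lambda=O(\kappa^{-2})$, and that the failure at that order is total. Both are proved in Appendix B.

## 6 Comparison to Isomap / Laplacian Eigenmaps

Isomap is insensitive to the weights of Theorem 3(b), because a positive weight does not change geodesic distance. Suppose $\Theta$ is convex, and let $\kappa\to0$ and $\rho\to1$ in $L^1$. The doubly centered kernel of Isomap converges uniformly to $(\theta-\bar\theta)\cdot(\theta'-\bar\theta)$, and $\sqrt\rho\to1$ in $L^2$. The symmetrized operator therefore converges in Hilbert–Schmidt norm to the operator of rank $d$ that gives the true coordinates. This holds whatever the contrast.

Laplacian Eigenmaps [3] does depend on the density, but for that method a large gap restricts the output. Let $\mu_j$ be the eigenvalues of $\int|df|^2\rho\,dm$, and let $v$ lie in the span of the first $d+1$ eigenfunctions. Then $|v|$ has the same energy as $v$, so it lies within $(\mu_d/\mu_{d+1})^{1/2}\|v\|_\rho$ of that span.

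Suppose that $\rho\to1$ in $L^1$, that $\mu_d/\mu_{d+1}\to0$, and that the outputs converge in measure to $\Phi=(\phi_j)$. Then $\mathrm{span}(1,\phi_1,\dots,\phi_d)$ contains every $|\phi_j-t|$, so each $\phi_j$ takes at most $d+1$ values. This is the familiar fact that a large Laplacian gap indicates clusters. By Corollary 2, a large Hessian gap ratio places no such restriction on the output.

## 7 Example

Write the Swiss Roll as $\psi(x,y)=(\gamma(x),y)$ on a rectangle, where $\gamma$ is a unit-speed spiral of curvature $c(x)\neq0$. Dent it by setting $\psi_\kappa=\psi+\kappa b\,\mathbf n$. Here $\mathbf n$ is the unit normal, and $b\not\equiv0$ is a smooth bump of arbitrarily small support. The induced metric is

$$g_\kappa=(1-2\kappa cb)\,dx^2+dy^2+O(\kappa^2),$$

with Gaussian curvature $\kappa\,c\,b_{yy}+O(\kappa^2)$. Since $b$ has compact support, $b_{yy}\not\equiv0$, and the family is nondegenerate.

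Under uniform sampling, Hessian Eigenmaps unrolls this surface with error $O(\kappa)$. After a change of less than one percent in total variation, with contrast of order $\kappa^{-2}$, it can instead return an annulus, a folded sheet, or any other standardized image. Isomap still returns approximately the rectangle.

## 8 Discussion

The invariance proved in [1] belongs to the exact nullspace alone. It has no approximate version that is uniform in the sampling, and its range of validity near a flat manifold is governed by $\kappa^2\Lambda$.

These are worst-case results for the continuum functional. We make no claim about the finite-sample algorithm or about typical densities. Our regions are intricate, and we have not estimated how $\Lambda_0$ grows as $\epsilon\to0$. We also do not know whether the region in Corollary 2 can be taken simply connected.

## A Appendix: Proof of Theorem 1

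### A.1 Reduction to two lemmas

**Jets.** Let $J_x=\mathbb R\oplus T_x^*M$, and give the bundle $J$ the connection

$$D_X(a,\alpha)=(Xa-\alpha(X),\ \nabla_X\alpha).$$

The jet $jf=(f,df)$ satisfies $D(jf)=(0,\nabla^2f)$. The parallel sections over $M$ are exactly the jets of elements of $\mathcal N$. Write $P_\gamma$ for parallel transport along $\gamma$. For a section $V$ and a path $\gamma$ of bounded length from $x$ to $y$,

$$|V(y)-P_\gamma V(x)|\le C\int_\gamma|DV|.\tag{A1}$$

Fix $o\in M$. A vector of $J_o$ that is fixed by transport around all loops extends to a parallel section. Since $J_o$ has finite dimension, there are finitely many piecewise smooth *test loops* at $o$ whose common fixed vectors are just the jets of $\mathcal N$.

**Blocks.** By Vitali's theorem, choose finitely many disjoint closed normal balls $\overline B_i\subset M$ that miss $o$ and the test loops. They may have arbitrarily small radii $h_i$ and total volume arbitrarily close to one. Their centers $b_i$ are the *terminals*.

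Choose a ray from each $b_i$, and fix a small angle $\beta$. The *block* $S_i$ is the part of $B_i\setminus\{b_i\}$ at angle greater than $2\beta$ from the ray. Put $S=\bigcup S_i$.

Let $Y$ be obtained from $M$ by deleting each $b_i$ and the part of each $\overline B_i$ at angle at least $\beta$ from its ray. Then $Y$ is open and connected, misses $\overline S$, and contains the test loops. It reaches each terminal through a narrow cone.

Put $\mathbb J=\bigoplus_iJ_{b_i}$. For $U=(a_i,\alpha_i)_i\in\mathbb J$, let $\hat U$ be the section over $S$ obtained by radial transport, extended by zero to $M$. Its first component $\ell_U$ is given on $S_i$ by

$$\ell_U(\exp_{b_i}y)=a_i+\alpha_i(y).$$

Give $\mathbb J$ the Euclidean norm $\|U\|^2=\int_S\ell_U^2\,dm$. We regard $\mathcal N$ as a subspace of $\mathbb J$ by taking jets at the terminals. If $U$ comes from $f\in\mathcal N$, then $\hat U=jf$ on $S$.

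**Networks.** A *network* is a finite connected graph embedded in $M$, with some vertices designated as terminals. Each edge $e=pq$ is a smoothly embedded arc and carries a nonnegative quadratic form $E_e$ on $J_p\oplus J_q$. The *response* of the network is the minimum of $\sum_eE_e$ over the jets at the nonterminal vertices. It is a quadratic form in the terminal jets. A network is *in* an open set if all of it except the terminals lies in that set.

Let $T$ be the unit tangent of $e$. For a covector $\zeta$, put $|\zeta|_T^2=2|\zeta|^2-\zeta(T)^2$. This is the least value of $|H|^2$ over symmetric tensors with $H(T,\cdot)=\zeta$. The edge is a *rod* of stiffness $w_e>0$ if

$$E_e(U_p,U_q)=w_e\min\int_e|\nabla_T\alpha|_T^2\,ds .\tag{A2}$$

The minimum is over $H^1$ sections $(a,\alpha)$ along $e$ with $a'=\alpha(T)$ and end values $U_p,U_q$. It is finite, and it vanishes exactly when $U_q=P_eU_p$.

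**Lemma 4** *Every nonnegative quadratic form on $\mathbb J$ that vanishes on $\mathcal N$ is a limit of responses of rod networks in $Y$ with terminals $b_i$.*

**Lemma 5** *Let $R$ be the response of such a rod network. There are regions $\Omega_\delta$ and numbers $\eta_\delta>0$ such that $m(\Omega_\delta\triangle S)\to0$ and $\eta_\delta\to0$ as $\delta\to0$, with the following properties. They hold both for $\rho_\delta=1_{\Omega_\delta}$ and for $\rho_\delta=1_{\Omega_\delta}+\eta_\delta$, and we write $\mathcal E_\delta=\delta^{1-d}\mathcal H_{\rho_\delta}$.*

*(a) There are linear maps $F_\delta:\mathbb J\to C_c^\infty(M)$ with $\|F_\delta U-\ell_U\|_{\rho_\delta}\to0$ and $\limsup\mathcal E_\delta(F_\delta U)\le R(U)$. If $M$ is a Euclidean domain, then $F_\delta U=\ell_U$ on $S$.*

*(b) Suppose $\mathcal E_\delta(f_\delta)$ and $\int_{S\cap\Omega_\delta}f_\delta^2\,dm$ are bounded along a sequence $\delta\to0$. Then along a subsequence, for some $U\in\mathbb J$,*

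$$\|jf_\delta-\hat U\|_{\rho_\delta}\to0,\qquad \liminf\mathcal E_\delta(f_\delta)\ge R(U).$$

**Proof of Theorem 1.** As the radii shrink and $m(S)\to1$, the sections $\hat U$ approximate any given $L^2$ section. To see this, approximate it by a continuous compactly supported section and sample that at the terminals.

We can therefore fix blocks with $m(S)>1-\epsilon$ and $\dim\mathbb J>r+k+1$, and vectors $U^1,\dots,U^k$ with

$$\|\hat U^j-(\phi_j,\omega_j)\|_{L^2}<\epsilon/4.$$

We may take the $U^j$ orthonormal and orthogonal to $\mathcal N$, since the Gram–Schmidt corrections tend to zero.

Let $Q$ have eigenvalue $0$ on $\mathcal N$, eigenvalue $\nu_j$ on $U^j$, and eigenvalue $\nu_k+2/\epsilon$ on the orthogonal complement of these. By Lemma 4, choose a rod network whose response $R$ is as close to $Q$ as we wish. The eigenvalues $\nu_j$ are simple, so the corresponding eigenvectors of $R$ are close to the $U^j$.

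Let $\lambda_0^R\le\lambda_1^R\le\cdots$ be the eigenvalues of $R$, and let $j<\dim\mathbb J$. By Lemma 5(a) and the min–max principle, $\limsup\delta^{1-d}\lambda_j\le\lambda_j^R$.

Pass to a subsequence along which $\delta^{1-d}\lambda_j\to\lambda_j^*$ and, by Lemma 5(b), the jets of the $u_j$ converge to sections $\hat Z^j$. The $Z^j$ are orthonormal. Applying (b) to linear combinations gives

$$R\Big(\sum c_jZ^j\Big)\le\sum c_j^2\lambda_j^*.$$

Min–max now gives $\lambda_j^*=\lambda_j^R$. By induction on $j$, the vector $Z^j$ is an eigenvector for $\lambda_j^R$. This applies to every sequence $\delta\to0$, so the estimates of the theorem hold for small $\delta$, with $\tau=\delta^{d-1}$. The nullspace contains $\mathcal N$ and $\lambda_{r+1}>0$, so it equals $\mathcal N$. □

### A.2 Proof of Lemma 4

We use two facts about nonnegative quadratic forms in finitely many variables, some of which are minimized out.

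(F1) The minimum depends continuously on the form, at any form that is positive definite in the minimized variables. This follows from the formula for the Schur complement.

(F2) The minimum of $E+tE'$ tends to that of $E$ as $t\downarrow0$.

A *sleeve* of an arc $e=pq$ is an open set containing $e\setminus\{p,q\}$. A form on $J_p\oplus J_q$ is *available along $e$* if, for every sleeve, it is a limit of responses of rod networks in that sleeve with terminals $p,q$. Positive multiples and limits of available forms are available.

Every sleeve contains *copies* of $e$, namely the arcs $s\mapsto\exp_{e(s)}(t\chi(s)\mathbf n(s))$. Here $\mathbf n$ is a unit normal field, and $\chi\ge0$ is smooth, sufficiently small, and zero only at the ends. Distinct copies meet only at their ends, and they tend to $e$ as $t\to0$.

**Lemma 6** *Suppose a network lies in an open set $\mathcal O$, and each $E_e$ is available along $e$. Then its response is a limit of responses of rod networks in $\mathcal O$.*

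*Proof.* Choose disjoint sleeves in $\mathcal O$ that contain no vertices. In each, add a copy $e'$ of $e$ as a rod of stiffness $t$. By (F2), the response changes little when $t$ is small. The total energy is now positive definite in the nonterminal jets, because rods join every vertex to a terminal. Replace each $e$ by an approximating rod network in its sleeve minus $e'$, and apply (F1). □

Along a fixed arc, identify every fibre of $J$ with the space $W$ of parallel sections. For a point $z$ of the arc, let $\mathrm{ev}_z\in W^*$ give the first component at $z$.

**Lemma 7** *For $z$ interior to $e$, the form $(\mathrm{ev}_z(U_q-U_p))^2$ is available along $e$.*

*Proof.* Make the subarc of length $l$ centered at $z$ a rod of stiffness $l^3/12$. Make the other two subarcs rods whose stiffness tends to infinity. In the limit, the section is parallel on those two subarcs.

Subtract the parallel section $U_p$, and put $a_0=\mathrm{ev}_z(U_q-U_p)$. Rescale the middle subarc to $[0,1]$, and write $A=l\alpha$ in a parallel frame. The response is the minimum of $\frac1{12}\int_0^1|A'|_T^2$ subject to

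$$A(0)=0,\qquad A(1)=O(l),\qquad \int_0^1A(T)=a_0+O(l).$$

As $l\to0$, the field $T$ tends uniformly to a constant unit vector. The forms are uniformly coercive and the limiting constraints are independent, so the minima converge. The limiting minimizer is $A(s)=6a_0s(1-s)\langle T,\cdot\rangle$, and the minimum is $a_0^2$. □

We call this form a *pin* at $z$. Four pins make a lever that transmits any chosen linear functional.

**Lemma 8** *For every $\xi\in W^*$, the form $(\xi(U_q-U_p))^2$ is available along $e$.*

*Proof.* Assume $\xi\ne0$. Develop $e$ into $T_yM$ from an interior point $y$, in the sense of Cartan [14, Ch. III]. Then $W$ becomes the space of affine functions $A$ on $T_yM$, and $\mathrm{ev}_z$ becomes evaluation at the developed position of $z$.

Write $\xi(A)=cA(0)+dA(v)$. After moving $y$ if necessary, we have $v\neq0$. Call a line *admissible* if it passes through $v/c$ or, when $c=0$, if it is parallel to $v$. The evaluations at two points of an admissible line span a plane in $W^*$ that contains $\xi$. Different lines give different planes.

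*Special case.* Suppose the developed arc passes through two points $z_1,z_1'$ of one admissible line, and later through two points $z_2,z_2'$ of another. Choose $x\in e$ between the two pairs, and put $K_i=\mathrm{ev}_{z_i}^2+\mathrm{ev}_{z_i'}^2$. Then

$$\min_{U_x}\ \big[K_1(U_x-U_p)+K_2(U_q-U_x)\big]\tag{A3}$$

is a nonnegative form in $U_q-U_p$. Its kernel is $\ker K_1+\ker K_2$. This equals $\ker\xi$, since the two planes meet in $\mathbb R\xi$. So (A3) is a positive multiple of the desired form.

Join $p$ to $x$ by two copies of the subarc $px$, with pins at the points corresponding to $z_1$ and $z_1'$. Join $x$ to $q$ in the same way, using $z_2$ and $z_2'$. Make the subarc $px$ itself a rod of stiffness $t$. By Lemmas 6 and 7, rod networks in the sleeve approximate the response of this network. Let the copies tend to $e$, using (F1), and then let $t\to0$, using (F2). This shows that (A3) is available.

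*General case.* Choose a linear function $\pi$ on $T_yM$ with $\pi(T)>0$ and $\pi(v)\ne0$. For small $s$, choose four points within $O(s)$ of the origin at which $\pi=s,2s,3s,4s$. Take the first two on one admissible line and the last two on another.

Let the developed arc turn off smoothly after $0$ and visit these points, moving at bounded speed when parametrized by $\pi$. Roll this curve back onto $M$. In normal coordinates at $y$, the function $\pi$ still increases along it when $s$ is small. We can then rejoin $e$ smoothly within a further length $O(s)$, with $\pi$ increasing throughout.

The resulting arc $e_s$ is embedded and lies in the given sleeve. The special case applies to it, for the covector that agrees with $\xi$ at $p$. Only a length $O(s)$ was changed, so $P_{e_s}\to P_e$, and the resulting forms converge to the desired one. □

We now prove Lemma 4. Write the given form as $\sum_{n=1}^N\sigma_n^2$, where each $\sigma_n\in\mathbb J^*$ annihilates $\mathcal N$.

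*Step 1: trees and loads.* Consider a finite tree mapped piecewise smoothly into $M$, not necessarily injectively. Each leaf $l$ goes to a terminal $b(l)$, and everything else goes into $Y$. Transport along the tree identifies all its fibres with one space $W$.

A *stress* assigns to each leaf a covector $\xi_l\in W^*$, with $\sum_l\xi_l=0$. Its *load* is the functional $\sigma(U)=\sum_l\xi_l(U_{b(l)})$ on $\mathbb J$. For an oriented edge $e=pq$, let $\xi_e$ be the sum of the $\xi_l$ on the side of $q$. Whatever jets are placed at the internal vertices, the following sum telescopes:

$$\sum_e\xi_e(U_q-U_p)=\sigma(U).\tag{A4}$$

Take a star centered at $o$, with the following arms. There is an arm $\gamma_i$ to each $b_i$. For each test loop, there is an arm that runs around the loop and then follows $\gamma_1$. Repeat an arm if needed so that there are at least three.

Suppose $U$ is annihilated by every load of this star. Then the $U_{b(l)}$ all transport to the same vector of $J_o$. That vector is fixed by every test loop, so $U\in\mathcal N$. By duality, each $\sigma_n$ is a load of the star.

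*Step 2: general position.* Cut the arms into smoothly embedded pieces. At each cut, attach an embedded branch to $b_1$, with leaf covector zero. Split the center into trivalent vertices joined by very short edges. We now have a tree with trivalent internal vertices and embedded edges.

Take one such tree for each $\sigma_n$, and perturb the trees into general position, with edges leaving each vertex in distinct directions. Internal vertices then have distinct images, and no edge passes through a vertex. If $d\ge3$, the open edges are disjoint. If $d=2$, they meet in finitely many transverse double points, each involving two different edges. These changes alter the loads arbitrarily little.

Deleting two edges from a trivalent tree leaves three components, each containing a leaf. So for any two distinct edges, in the same tree or not, the covectors $\xi_e$ and $\xi_{e'}$ can be prescribed independently by choosing the stresses. Their linear dependence at a given common point is therefore a proper algebraic condition on the stresses.

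After an arbitrarily small change of the stresses, any two edges that cross or share an internal vertex have independent covectors there. It suffices to treat these perturbed loads, which we still call $\sigma_n$.

*Step 3: the response.* Make every crossing a vertex. Let $N_n$ be the number of resulting edges that come from the $n$th tree. Give each of them the form $N_nz_e^2$, where $z_e=\xi_e(U_q-U_p)$.

Fix the terminal jets $U$. As the other jets vary, the vector $(z_e)$ fills an affine subspace. A sum $\sum t_ez_e$ is constant on this subspace exactly when the outgoing covectors $t_e\xi_e$ add up to zero at every nonterminal vertex.

At a trivalent vertex, the three outgoing $\xi_e$ add up to zero and are pairwise independent. Hence the three $t_e$ must be equal. At a crossing, independence forces $t_e$ to agree on the two halves of each strand. So $t_e$ is constant on each tree, and the only equations of the affine subspace are (A4), one for each tree.

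The minimum of $N_n\sum z_e^2$ subject to $\sum z_e=\sigma_n(U)$ is $\sigma_n(U)^2$. The response is therefore $\sum\sigma_n^2$, and Lemmas 6 and 8 complete the proof. □

### A.3 Proof of Lemma 5

Let $\Omega_\delta$ be the union of the following open sets.

- *Balls.* Take the ball of radius $\delta$ about each vertex, including the terminals.
- *Tubes.* Take the normal tube of radius $r_e\delta$ about each edge. Choose $r_e$ so that its $m$-volume per unit length is asymptotic to $w_e\delta^{d-1}$.
- *Spikes.* In each $S_i$, take finitely many cones $\{\exp_{b_i}(t\vartheta):0<t<h_i,\ \vartheta\in\Gamma\}$. The sets $\Gamma$ are spherical caps of radius at most $\delta^d$ with disjoint closures. By Vitali's theorem, choose them to fill all of $S$ except for volume $\delta$.

This is a region, and $m(\Omega_\delta\triangle S)\to0$. Because of the gap between the angles $\beta$ and $2\beta$, the closed tubes meet $\overline S_i$ only within $O(\delta)$ of $b_i$. Cutting the blocks into spikes removes the energy that their curvature would otherwise cost.

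**Proof of (a).** Fix $\epsilon'>0$. Take the optimal jets $U_x=(a_x,\alpha_x)$ at the vertices and the optimal sections in (A2). These depend linearly on $U$.

The end conditions impose finitely many continuous linear constraints on $\nabla_T\alpha\in L^2$. So we can approximate the optimal sections by smooth admissible sections that are parallel near the ends. We do this for a basis of $\mathbb J$ and extend linearly, keeping the total energy at most $R(U)+\epsilon'\|U\|^2$.

Near an edge, slightly prolonged, define

$$F_e(\exp_{e(s)}y)=a(s)+\alpha(s)(y),\qquad y\perp T .$$

On the edge, $jF_e=(a,\alpha)$ and the normal–normal part of the Hessian vanishes. Hence $|\nabla^2F_e|^2=|\nabla_T\alpha|_T^2$ there.

For a spike, define $F_\Gamma$ by the same formula, using its axis and the parallel section $\hat U$. The $F_\Gamma$ have uniformly bounded $C^3$ norms near their axes, and their Hessians vanish on the axes. Thus $|\nabla^2F_\Gamma|$ and $|F_\Gamma-\ell_U|$ are $O(\delta^d)$ on the spike.

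Near a vertex $x$, put $F_x(\exp_xy)=a_x+\alpha_x(y)$. Its Hessian vanishes at $x$, and it has the same 2-jet at $x$ as each adjacent $F_e$ and $F_\Gamma$. Use a cutoff to replace such a function by $F_x$ within distance $t$ of $x$, leaving it unchanged beyond $2t$. The resulting Hessian is $O(t)$ within distance $2t$.

For edges, take $t$ small and independent of $\delta$. For spikes, take $t=\delta\log(1/\delta)$. On the balls, use $F_x$. When $\delta$ is small, the closures of two pieces meet only near a vertex $x$, in an open set where both functions equal $F_x$. We obtain a smooth function near $\overline\Omega_\delta$, which we extend to $M$ by a cutoff.

In the Euclidean case $F_\Gamma=F_{b_i}$, and we use this affine function near all of $\overline S_i$.

The balls and spikes contribute energy

$$O\big((\delta\log(1/\delta))^{d+2}+\delta^{2d}\big)=o(\delta^{d-1}).$$

With $t$ now the cutoff distance for edges, the tubes contribute at most

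$$\delta^{d-1}\big(R(U)+(\epsilon'+O(t^3)+o(1))\|U\|^2\big).$$

The function is bounded on the balls and tubes, whose volume tends to zero. Let $\epsilon'$ and $t$ tend to zero sufficiently slowly with $\delta$. This gives (a) for $1_{\Omega_\delta}$.

Finally, choose $0<\eta_\delta<\delta$ so small that $\eta_\delta\|F_\delta U\|_{H^2(M)}^2\le\delta^d\|U\|^2$ for all $U$. Then (a) holds for the other weight too.

**Proof of (b).** Put $V=jf_\delta$, so that $\int_{\Omega_\delta}|DV|^2=O(\delta^{d-1})$.

In a fixed trivialization near a vertex, $|dV|\le C(|DV|+|V|)$. Let $B$ be a vertex ball, or an end of length $\delta$ of a tube, and let $V_B$ be the mean of $V$ over $B$. The scaled Poincaré inequality gives

$$\frac1{m(B)}\int_B|V-V_B|^2\,dm\le C\delta+C\delta^2|V_B|^2.\tag{A5}$$

Assume for now that the means over the vertex balls are bounded. Along a subsequence they converge to jets $U_x$. Let $U$ consist of those at the terminals. Each end of a tube overlaps the adjacent ball in volume at least $c\delta^d$. By (A5), the mean square of $V-U_x$ therefore tends to zero over both the ball and the end.

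*Spikes.* The section $\hat U$ is radially parallel. For $\delta/2<t'<\delta\le t<h_i$, (A1) and the Cauchy–Schwarz inequality give, in normal coordinates,

$$|(V-\hat U)(t\vartheta)|^2\le C|(V-\hat U)(t'\vartheta)|^2+C\int_{\delta/2}^{h_i}s^{1-d}ds\int_0^{h_i}|DV(s\vartheta)|^2s^{d-1}ds .$$

Average over $t'$, and integrate over the spikes. The first term tends to zero by the estimate on the ball. The second tends to zero because $\int_{\delta/2}^{h_i}s^{1-d}ds=o(\delta^{1-d})$.

*Tubes.* Apply (A1) along the longitudinal coordinate curves, starting from an end. This bounds the mean of $|V|^2$ over each cross-section, uniformly in $\delta$. Hence $\int|V|^2\,dm$ over the tubes and balls tends to zero. Together with the estimate on the spikes, this gives

$$\int_{\Omega_\delta}|V-\hat U|^2\,dm\to0.\tag{A6}$$

Identify the fibres over each cross-section by transport along normal geodesics. Let $\overline V(s)$ and $\overline H(s)$ be the cross-sectional means of $V$ and $\nabla^2f_\delta$. Then $\overline H$ is bounded in $L^2(e)$, and

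$$D_T\overline V=(0,\overline H(T,\cdot))+o(1)\quad\text{in }L^2(e).$$

Along a subsequence, $\overline H$ converges weakly to a symmetric tensor $H$. Also $\overline V$ converges weakly in $H^1$, and uniformly, to a section $(a,\alpha)$. This section has end values $U_p,U_q$, and it satisfies $a'=\alpha(T)$ and $\nabla_T\alpha=H(T,\cdot)$.

Over compact subarcs of the open edges, the tubes are disjoint for small $\delta$. Apply Jensen's inequality and weak lower semicontinuity there, and then exhaust the edges. We obtain

$$\liminf\mathcal E_\delta(f_\delta)\ge\sum_ew_e\int_e|H|^2\ge\sum_eE_e(U_p,U_q)\ge R(U).\tag{A7}$$

*Boundedness of the means.* Suppose the largest norm of a vertex mean tends to infinity along a subsequence. Divide $f_\delta$ by it and apply the argument above. Then (A6) gives $\ell_U=0$, so $U=0$. By (A7), every $E_e(U_p,U_q)$ vanishes. Connectedness forces all $U_x=0$, which contradicts $\max|U_x|=1$.

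*The positive weight.* Apply the Poincaré inequality on $M$ to $|df_\delta|$ and then to $f_\delta$. Since $m(\Omega_\delta)$ is bounded below,

$$\int_M|V|^2\,dm\le C\int_M|\nabla^2f_\delta|^2\,dm+C\int_{\Omega_\delta}|V|^2\,dm .$$

For $\rho_\delta=1_{\Omega_\delta}+\eta_\delta$, it follows that $\eta_\delta\int_M|V|^2\,dm=O(\delta^{d-1}+\eta_\delta)$. So (A6) gives convergence in $\|\cdot\|_{\rho_\delta}$ for this weight as well. □

## B Appendix: Proof of Theorem 3

**Proof of (a).** The Christoffel symbols are $O(\kappa)$, so $\mathcal H_\rho(\theta_j)\le C\kappa^2$. For the constant weight, $\lambda_{d+1}$ is continuous in $\kappa$ and positive at $\kappa=0$. By min–max, $\lambda_{d+1}\ge c/\Lambda$ for the weight $\rho$. The claim now follows from the inequality

$$\operatorname{dist}_\rho\big(f,\mathrm{span}(u_0,\dots,u_d)\big)^2\le\mathcal H_\rho(f)/\lambda_{d+1}.\tag{B1}$$

**Proof of (b).** We carry out the construction of Appendix A once, for the flat metric $g_0$. Thus $\mathcal N$ is the space of affine functions. Curvature will enter through a single block.

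*Choice of blocks.* Take $m(S)$ so close to one that some block, say $S_1$, contains a point of nondegeneracy. Take the blocks small enough that there are orthonormal $U^0,\dots,U^d\in\mathbb J$ with these properties:

- all their gradient components $\alpha_i$ vanish;
- $U^0$ is a constant;
- $(\ell_{U^1},\dots,\ell_{U^d})$ is as close to $\Phi$ in $L^2$ as we wish.

Let $\mathcal V$ be their span. Choose a form $Q\ge0$ with kernel exactly $\mathcal N+\mathcal V$. An affine function with $\alpha_1=0$ is constant, so $Q(U)+|\alpha_1|^2$ has kernel exactly $\mathcal V$. Let $2\nu$ be its least positive eigenvalue.

*The effect of curvature.* Choose a bump function $\chi$ supported in $S_1$ for which $v\mapsto\int\chi\,\mathrm{Rm}'(\cdot,\cdot)v\,d\theta$ is injective. The Ricci identity reads

$$\mathrm{Rm}_\kappa(\partial_a,\partial_b)\nabla f=(\nabla_a\nabla_b-\nabla_b\nabla_a)\nabla f .$$

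Multiply its components by $\chi$ and integrate by parts once. For smooth $f$, and by density for $f\in H^2$, this gives

$$\Big|\int\chi\,\mathrm{Rm}_\kappa(\partial_a,\partial_b)\nabla f\,d\theta\Big|\le C\|\nabla^2f\|_{L^2(S_1)} .$$

Divide by $|\kappa|$. If $f_\kappa\to\ell_U$ in $H^1(S)$ as $\kappa\to0$, we obtain

$$\liminf\ \kappa^{-2}\int_S|\nabla^2f_\kappa|^2\,dm\ge c_1|\alpha_1|^2.\tag{B2}$$

The constant $c_1>0$ depends only on $\chi$ and the family of metrics.

*Choice of weight.* Fix $0<\epsilon'<\nu$. For a rod network with response $R$, take $\rho_\delta=1_{\Omega_\delta}+\eta_\delta$. In the flat metric, define

$$R_\delta(U)=\min\{\mathcal E_\delta(f):f\in H^2(\Theta),\ f=\ell_U\text{ on }S\}.$$

The minimizer $f_U$ is unique and linear in $U$. The two parts of Lemma 5 show that $R_\delta\to R$. By Lemma 4, we can therefore fix the network and $\delta$ so that

$$|R_\delta(U)-Q(U)|\le\epsilon'\|U\|^2,\qquad c_1\delta^{1-d}\ge1 .$$

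None of these choices depends on $\kappa$. Now put

$$\rho=1\ \text{ on }S,\qquad \rho=\kappa^2\rho_\delta\ \text{ off }S,\qquad \tau=\kappa^2\delta^{d-1}.$$

For small $\kappa$, the contrast is at most $\eta_\delta^{-1}\kappa^{-2}$, and we take $\Lambda_0=\eta_\delta^{-1}$. As $\kappa\to0$, $\int|\rho-1|\,dm\to1-m(S)$.

*Upper bound.* For $U\in\mathcal V$, the function $f_U$ is constant on each block. Its Hessian therefore vanishes on $S$ in every metric. Hence, as $\kappa\to0$,

$$\tau^{-1}\mathcal H_\rho(f_U)\to R_\delta(U)\le\epsilon'\|U\|^2,\qquad \|f_U\|_\rho\to\|U\|.\tag{B3}$$

Thus $\limsup\lambda_d/\tau\le\epsilon'$.

*Lower bound.* Suppose $\|f_\kappa\|_\rho$ and $\tau^{-1}\mathcal H_\rho(f_\kappa)$ are bounded. Since $\rho\ge\kappa^2\eta_\delta$, the Hessians are bounded in $L^2(\Theta)$. The inequality

$$\|f\|_{H^2(\Theta)}\le C\big(\|\nabla^2f\|_{L^2(\Theta)}+\|f\|_{L^2(S)}\big)$$

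holds for $\kappa=0$, and by absorption for small $\kappa$. So a subsequence converges weakly in $H^2$ and strongly in $H^1$. The limit is affine on each block, so it equals some $\ell_U$ on $S$. Also $\|f_\kappa\|_\rho\to\|U\|$.

Use lower semicontinuity off $S$, and (B2) on $S$. This gives

$$\liminf\tau^{-1}\mathcal H_\rho(f_\kappa)\ge R_\delta(U)+|\alpha_1|^2\ge Q(U)+|\alpha_1|^2-\epsilon'\|U\|^2 .$$

Along any sequence on which $\lambda_{d+1}/\tau$ is bounded, apply this to the span of $u_0,\dots,u_{d+1}$. Their limits are orthonormal, so min–max gives

$$\liminf\lambda_{d+1}/\tau\ge2\nu-\epsilon'>\nu.$$

*Conclusion.* We have $\limsup\lambda_d/\lambda_{d+1}\le\epsilon'/\nu$. By (B1) and (B3), each $f_{U^j}$ lies within $(\epsilon'/\nu)^{1/2}+o(1)$ of $\mathrm{span}(u_0,\dots,u_d)$.

The functions $f_{U^1},\dots,f_{U^d}$ are asymptotically orthonormal and orthogonal to the constants. They therefore lie within $C_d(\epsilon'/\nu)^{1/2}+o(1)$ of $Ou$, for some orthogonal matrix $O$. They equal the $\ell_{U^j}$ on $S$, and $\rho\to0$ uniformly off $S$, so they are also close to $\Phi$.

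The number $\nu$ was fixed before $\epsilon'$, so $\epsilon'/\nu$ can be made arbitrarily small. Finally, normalizing $\rho$ multiplies it by a factor that is arbitrarily close to one, and leaves its contrast and eigenvalues unchanged. □

## References

[1] Donoho, D. L. & Grimes, C. (2003) Hessian eigenmaps: locally linear embedding techniques for high-dimensional data, *Proc. Natl. Acad. Sci. USA*, **100**, pp. 5591–5596.

[2] Tenenbaum, J. B., de Silva, V. & Langford, J. C. (2000) A global geometric framework for nonlinear dimensionality reduction, *Science*, **290**, pp. 2319–2323.

[3] Belkin, M. & Niyogi, P. (2003) Laplacian eigenmaps for dimensionality reduction and data representation, *Neural Computation*, **15**, pp. 1373–1396.

[4] Goldberg, Y., Zakai, A., Kushnir, D. & Ritov, Y. (2008) Manifold learning: the price of normalization, *J. Mach. Learn. Res.*, **9**, pp. 1909–1939.

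[5] Ye, Q. & Zhi, W. (2015) Discrete Hessian Eigenmaps method for dimensionality reduction, *J. Comput. Appl. Math.*, **278**, pp. 197–212.

[6] Lin, L. & Chen, C.-W. (2021) A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086.

[7] Colbois, B. & Provenzano, L. (2019) Neumann eigenvalues of the biharmonic operator on domains: geometric bounds and related results, arXiv:1907.02252.

[8] Colin de Verdière, Y. (1987) Construction de laplaciens dont une partie finie du spectre est donnée, *Ann. Sci. École Norm. Sup.*, **20**, pp. 599–615.

[9] Enciso, A. & Peralta-Salas, D. (2015) Eigenfunctions with prescribed nodal sets, *J. Differential Geom.*, **101**, pp. 197–211.

[10] Camar-Eddine, M. & Seppecher, P. (2003) Determination of the closure of the set of elasticity functionals, *Arch. Ration. Mech. Anal.*, **170**, pp. 211–245.

[11] Guevara Vasquez, F., Milton, G. W. & Onofrei, D. (2011) Complete characterization and synthesis of the response function of elastodynamic networks, *J. Elasticity*, **102**, pp. 31–54.

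[12] Milton, G. W. & Seppecher, P. (2008) Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency, *Proc. R. Soc. A*, **464**, pp. 967–986.

[13] Kuchment, P. & Zeng, H. (2001) Convergence of spectra of mesoscopic systems collapsing onto a graph, *J. Math. Anal. Appl.*, **258**, pp. 671–700.

[14] Kobayashi, S. & Nomizu, K. (1963) *Foundations of Differential Geometry, Vol. I* (Interscience, New York).
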